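# The Memory Cost of Compression in Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized algorithms that converge exactly under compressed communication keep several model-sized vectors at every agent. This paper determines how many are needed. For linear algorithms with constant coefficients, we characterize on every network the allocations of memory that permit convergence under all contractive compressors. With local broadcast, three vectors per agent always suffice, and two suffice if and only if some agent is adjacent to all others. Our three-vector algorithm comes from a limit of the majorization-minimization step of TiCoPD and has an $O(1/T)$ rate on non-convex problems. With independently compressed point-to-point links, three vectors per agent suffice if and only if the graph has a Hamiltonian path. The lower bounds hold already for averaging, with arbitrarily mild compression and any number of messages per iteration.

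## I. Introduction

A network of $n\ge2$ agents, joined by the edges of a connected undirected graph $G=(V,E)$, wishes to solve

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

Only agent $i$ can evaluate the smooth, possibly non-convex function $f_i$. When $d$ is large, both the length of the messages and the number of stored $d$-dimensional vectors matter.

Without compression, memory is well understood. EXTRA [3] converges exactly with a constant step size and two vectors per agent. Sundararajan, Van Scoy and Lessard [4] proved that one vector is not enough for homogeneous linear time-invariant algorithms with one exchange per iteration. For operator splitting, the analogous question is known as minimal lifting [5], [6].

Compression schemes add reference vectors, against which differences are compressed [7]. Even when the neighbors' references are stored only as a sum, LEAD [8] keeps four vectors and BEER [9] keeps six. The recent CED-EF [10] lists five, one of which is a combination of two others. The dual variant of [11] can be run with three, but it needs strong convexity, unbiased compression and gradients of the conjugates $f_i^*$. Liu, Yau and Wai [1], [2] proposed TiCoPD, which in the form given in [1] keeps four. They count the storage of earlier methods among the drawbacks that motivate it.

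This suggests asking how much of that storage compression really forces. We know of no exact gradient method for general graphs and contractive compressors that uses fewer than four vectors. We also know of no memory lower bound that accounts for compression. Our contributions are:

- **Three vectors suffice.** A limit of the majorization-minimization (MM) step of [1] lets us discard the uncompressed iterate. The resulting algorithm uses one gradient and one compressed broadcast per iteration. It converges at rate $O(1/T)$ without a bound on heterogeneity.
- **An exact characterization.** Let agent $i$ store $m_i$ vectors. We give a combinatorial condition on $(m_1,\dots,m_n)$ that is necessary and sufficient for a convergent linear algorithm to exist.
- **Broadcast and point-to-point links differ sharply.** With broadcast, no agent needs more than three vectors. With point-to-point links, memory is governed by the degrees in a spanning tree, and the hub of a star needs $n$ vectors.

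## II. Problem Statement

Write $N[i]$ for the set consisting of $i$ and its neighbors. Let $\mathcal L$ be the Laplacian of $G$, with largest and smallest nonzero eigenvalues $\rho_1$ and $\rho_2$. Put

$$W=\mathcal L/\rho_1,\qquad \kappa=\rho_1/\rho_2,\qquad J=\mathbf 1\mathbf 1^\top/n,\qquad K=I-J.$$

Matrices act blockwise on stacked vectors $x=(x_1,\dots,x_n)$. The mean of the blocks is $\bar x$, and $\nabla\mathbf f(x)$ stacks the vectors $\nabla f_i(x_i)$.

**Links.** A *link* $a$ has a speaker $o_a$ and an audience $S_a$, with $o_a\in S_a\subseteq N[o_a]$. When the speaker sends $v$, the whole audience obtains the same vector $Q(v)$. Here $Q$ is the compressor, and it draws fresh randomness at each use. We assume that every agent can reach each of its neighbors over some link. The two main examples are:

- *broadcast*, where agent $i$ speaks to the audience $N[i]$;
- *point-to-point*, where agent $i$ speaks to $\{i,j\}$ for each neighbor $j$.

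**Linear algorithms.** In a linear algorithm with *memory profile* $m=(m_1,\dots,m_n)$, agent $i$ stores $m_i$ vectors of $\mathbb R^d$ between iterations. Every iteration runs the same finite list of instructions. In each instruction, one agent does one of the following with the vectors available to it:

1. forms a linear combination with fixed scalar coefficients;
2. evaluates its own gradient at one of them;
3. sends one of them over a link.

Each agent then stores $m_i$ of its vectors and forgets the rest. Its initial memory is computed from a common starting point $x^0$ by instructions 1 and 2. Its output $x_i^t$ is computed from its memory in the same way.

The coefficients may differ between agents and may depend on the network, the smoothness constant and the compressor. Temporary storage within an iteration is free, which only strengthens a lower bound. The class contains TiCoPD, LEAD, BEER and CED-EF with exact gradients and a common starting point. It also contains inner loops of fixed length and periodic step sizes.

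**Refereed trees.** A *refereed tree* consists of:

- a set $D$ of links whose audiences cover $V$;
- a tree with vertex set $D$;
- for each tree edge $\{a,b\}$, an agent in $S_a\cap S_b$, called its *referee*.

A profile $m$ is *admissible* if there is a refereed tree in which each agent $i$ referees at most $m_i-2$ edges. In particular, this requires $m_i\ge2$. We will show that the admissible profiles are exactly those that permit convergence.

## III. Proposed Algorithms

**Collapsing the MM step.** TiCoPD [1] updates an iterate $X$, a surrogate $\hat X$ and a multiplier $\tilde\lambda$ by

$$\begin{aligned}
X^{t+1}&=\beta X^t+(1-\beta)\hat X^t-\alpha\big(\nabla\mathbf f(X^t)+\tilde\lambda^t+\theta\mathcal L\hat X^t\big),\\
\tilde\lambda^{t+1}&=\tilde\lambda^t+\tilde\eta\,\mathcal L\hat X^t,\qquad \hat X^{t+1}=\hat X^t+Q(X^{t+1}-\hat X^t).
\end{aligned}$$

Here $\alpha^{-1}=\tilde\alpha^{-1}+\theta M$ and $\beta=\alpha/\tilde\alpha$, and any $M\ge\rho_1$ gives a valid majorization.

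Take $M=2\rho_1$ and let $\tilde\alpha\to\infty$, so that $\beta=0$. Then evaluate the gradient at $\hat X^t$ instead of $X^t$. The variable $X$ no longer needs to be stored. Setting $x=\hat X$, $\lambda=\alpha\tilde\lambda+\frac12W\hat X$ and $s=W\hat X$, and absorbing a sign into $Q$, gives the following method.

> **Algorithm 1** (three vectors, broadcast links)
>
> Initialize $x_i=x^0$ and $\lambda_i=s_i=0$. In each iteration, every agent $i$ does the following.
>
> 1. Broadcast $q_i=Q\big(\alpha\nabla f_i(x_i)+\lambda_i\big)$.
> 2. Form $(Wq)_i=\rho_1^{-1}\sum_{j\in N[i]}(q_i-q_j)$.
> 3. Update, in this order,
> $$x_i\leftarrow x_i-q_i,\qquad \lambda_i\leftarrow\lambda_i+\eta s_i-\tfrac12(Wq)_i,\qquad s_i\leftarrow s_i-(Wq)_i.$$

**Keeping only the necessary third vectors.** The vector $s_i$ records disagreement, and not every agent needs such a record. Fix a refereed tree and root it at a link $a_0$. Give each link $a\in D$ a notional model $y_a$, initially $x^0$. The memory is allocated as follows.

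- Agent $i$ stores $x_i=y_{h(i)}$, where $h(i)\in D$ is a fixed link whose audience contains $i$.
- Agent $i$ also stores $\lambda_i$, initially $0$.
- If $b$ has parent $a$, the referee of $\{a,b\}$ stores $s_b=y_a-y_b$.

When a message on link $a$ changes $y_a$, every agent whose memory involves $y_a$ hears the message and updates accordingly.

To send $v$ accurately, a speaker repeats $k$ times: send $Q(v)$, then replace $v$ by $v-Q(v)$. Let $Q_k(v)$ be the sum of these messages. This is the inner recursion of [1], also used in [14]. It runs in the speaker's input buffer, and listeners apply each message as it arrives.

Below, $L$ is the smoothness constant, and $r_i=\nabla f_i(x_i)/L+\lambda_i$ is recomputed whenever it is needed.

> **Algorithm 2** (any admissible profile; parameters $\epsilon$ and $k$)
>
> Fix a spanning tree of $G$ rooted at $o=o_{a_0}$. Each iteration has three phases.
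>
> 1. *Gather.* Each $i\ne o$, children before parents, sends $q=Q_k(r_i)$ to its parent $j$. Set $\lambda_i\leftarrow\lambda_i-q$ and $\lambda_j\leftarrow\lambda_j+q$.
> 2. *Step.* Agent $o$ sends $q=Q_k(-r_o/n)$ on $a_0$. Set $y_{a_0}\leftarrow y_{a_0}+q$.
> 3. *Spread.* Process each $b\in D\setminus\{a_0\}$, parents before children. Let $i$ be the agent storing $s_b$, and let $j=o_b$.
>    - If $i=j$, it sends $q=Q_k(s_b)$ on $b$. Set $y_b\leftarrow y_b+q$.
>    - Otherwise, $i$ sends $p=Q_k(s_b/\epsilon)$ to $j$. Set $\lambda_i\leftarrow\lambda_i-p$ and $\lambda_j\leftarrow\lambda_j+p$. Then $j$ sends $q=Q_k(r_j)$ on $b$. Set $y_b\leftarrow y_b+\epsilon q$, $\lambda_j\leftarrow\lambda_j-q$ and $\lambda_i\leftarrow\lambda_i+q$.

In the last case the speaker has no spare vector in which to receive the correction. It borrows its multiplier and returns the loan with its next message.

**Remark III.1.** Adding compressed increments directly to the model goes back to DCD-PSGD [12], whose analysis assumes bounded heterogeneity. Subtracting a learned shift so that the messages vanish is the idea of DIANA [13]. In both algorithms above, the multiplier itself serves as that shift.

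## IV. Convergence Analysis and Memory Lower Bound

**Assumption IV.1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f^\star=\inf f>-\infty$.

**Assumption IV.2.** There is $\delta\in(0,1]$ such that $\mathbb E\|Q(v)-v\|^2\le(1-\delta)^2\|v\|^2$ for all $v$.

We measure progress by

$$\mathcal E(x)=\|\nabla f(\bar x)\|^2+\frac{L^2}{n}\|Kx\|^2 .$$

Put $\Delta=f(x^0)-f^\star$ and $\zeta^2=\frac1n\sum_i\|\nabla f_i(x^0)-\nabla f(x^0)\|^2$. The quantity $\zeta$ concerns the starting point only.

**Theorem IV.3.** *Under Assumptions IV.1 and IV.2, Algorithm 1 with $\eta=\delta/(64\kappa)$ and $\alpha=\sqrt\delta/(64\kappa L)$ satisfies, for all $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal E(x^t)\le\frac{640\,\kappa L\Delta}{\delta^{3/2}T}+\frac{20\,\kappa\zeta^2}{\delta T}.$$

The step size $O(\delta^3)$ required in [1] gives a bound of order $\delta^{-3}/T$, so the dependence on $\delta$ improves although a vector has been removed. Identifying $\kappa$ with the inverse spectral gap, the exact-gradient rates of BEER and CED-EF are $O(\kappa^3/(\delta T))$ and $O(\kappa^2/(\delta T))$. Theorem IV.3 is better than these in $\kappa$ and worse in $\delta$. We do not claim that its rate is optimal.

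**Theorem IV.4.** *There are $\epsilon\in(0,1)$ and $C>0$, depending only on $G$ and the chosen trees, with the following property. Under Assumptions IV.1 and IV.2, Algorithm 2 with $k=\lceil\delta^{-1}\ln(1/\epsilon)\rceil$ satisfies, for all $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal E(x^t)\le\frac{C(L\Delta+\zeta^2)}{T}.$$

*Each iteration sends at most $(n+2|D|)k=O(1/\delta)$ compressed messages.*

For the converse, we need a compressor that actually loses information.

**Assumption IV.5.** There are $p,\sigma>0$ such that $\mathbb E\,Q(v)=pv$ and $\mathbb E\|Q(v)-pv\|^2\ge\sigma^2\|v\|^2$ for all $v$.

This holds for random sparsification that drops at least one coordinate. It also holds for erasing the whole message with probability $(1-\delta)^2$, which satisfies Assumption IV.2 for any prescribed $\delta<1$.

Call an algorithm *exact* if, for $x^0=0$ and every instance $f_i(x)=\frac L2\|x-b_i\|^2$, all outputs converge in mean square to $\bar b$. No rate is required, and the stored vectors need not converge.

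**Theorem IV.6.** *Let $Q$ be any one compressor satisfying Assumptions IV.2 and IV.5. If a linear algorithm with profile $m$ is exact under $Q$, then $m$ is admissible.*

On these quadratics, $\mathcal E(x)=\frac{L^2}{n}\sum_i\|x_i-\bar b\|^2$. Theorem IV.4 makes this summable in expectation, so Algorithm 2 is exact. We obtain the characterization.

**Corollary IV.7.** *Fix $\delta\in(0,1)$. The following are equivalent.*

1. *The profile $m$ is admissible.*
2. *Some linear algorithm with profile $m$ is exact under every compressor satisfying Assumption IV.2.*
3. *Some linear algorithm with profile $m$ has an $O(1/T)$ rate under every such compressor, on every problem satisfying Assumption IV.1.*

The answer does not depend on $\delta$, and it jumps at $\delta=1$. Without compression, one stored vector per agent suffices in this model, since an iteration can gather the gradients and distribute a step.

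**Corollary IV.8 (broadcast).** *The least possible value of $\max_i m_i$ is $2$ if some agent is adjacent to all others, and $3$ otherwise. The least possible total is $2n+\gamma_w(G)-1$.*

Here $\gamma_w(G)$ is the weakly connected domination number [15]. It is the least size of a dominating set that becomes connected when its members at distance at most two are joined.

*Proof.* Identify links with their speakers. The audiences cover $V$ when $D$ is dominating, and two audiences meet when their speakers are at distance at most two. A tree on $D$ has $|D|-1$ edges, which gives the total. The profile $m\equiv2$ is admissible exactly when $|D|=1$ is possible. For $m\equiv3$, take $D=V$ and a rooted spanning tree of $G$, and let each child referee the edge to its parent. ∎

**Corollary IV.9 (point-to-point).** *A profile is admissible if and only if $G$ has a spanning tree $\mathcal T$ with $m_i\ge1+\deg_{\mathcal T}(i)$ for all $i$. Hence the least total is $3n-2$ on every graph, and three vectors per agent suffice if and only if $G$ has a Hamiltonian path.*

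*Proof.* Given $\mathcal T$, let $D$ contain one link for each of its edges. At each agent $i$, join the incident links in a path refereed by $i$. This gives a connected graph with $n-1$ vertices and $n-2$ edges, in which $i$ referees $\deg_{\mathcal T}(i)-1$ edges.

Conversely, scan a refereed tree with parents before children, and start $\mathcal T$ with the edge of the root link. Each later link contains the referee of the edge to its parent, and that agent is already in $\mathcal T$. If the link's other endpoint is new, add its edge to $\mathcal T$. The result is a spanning tree. An agent enters with degree one and gains at most one more for each edge that it referees. ∎

**Remark IV.10 (scope).** Theorem IV.6 treats the compressor as a black box and counts vectors regardless of their sparsity. It does not cover coefficients that vary aperiodically or depend on the messages, for example on their sparsity pattern. If broadcast packets can be relayed unchanged for $h$ hops within an iteration, the results apply with $G$ replaced by its $h$-th power. Proximal and conjugate oracles do not help, because they are also linear on the quadratics used in the proof.

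## V. Examples

The table gives exact values from Corollaries IV.8 and IV.9, for $n\ge4$.

| Graph | Broadcast: largest $m_i$ | Broadcast: total | Point-to-point: largest $m_i$ | Point-to-point: total |
|---|---|---|---|---|
| Complete | $2$ | $2n$ | $3$ | $3n-2$ |
| Star | $2$ | $2n$ | $n$ | $3n-2$ |
| Ring or path | $3$ | $2n+\lfloor n/2\rfloor-1$ | $3$ | $3n-2$ |

On a ring, consecutive members of a weakly connected dominating set are at most two apart, except for at most one gap of three. Thus $\gamma_w\ge\lfloor n/2\rfloor$, and the same bound follows for the path. The even-numbered agents attain it.

On the ten-agent ring used in the experiments of [1], TiCoPD stores 40 vectors and Algorithm 1 stores 30. The optimum is 24.

## VI. Conclusions

For linear algorithms with constant coefficients, the memory needed under compression is determined by the network. Every agent needs two vectors. One more is needed for each edge of a tree that connects the audiences of the links. Under broadcast, TiCoPD is one vector above the optimal per-agent memory on every graph that has no agent adjacent to all others, and a limit of its own MM step closes the gap. We leave open whether time-varying coefficients can give linear convergence on all smooth strongly convex problems with a profile that is not admissible.

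## Appendix A. Proof of Theorem IV.3

We drop the index $t$ and mark the next iterate by $+$. Write $\|v\|_A^2=\langle v,Av\rangle$. Let $\Pi=W^\dagger$, so that $\Pi W=K$, $\|\Pi\|=\kappa$ and $\|W\|=1$. Put $\epsilon=1/8$ and $\ell=\alpha L$. Then $\eta=\epsilon^2\delta/\kappa$ and $\ell=\epsilon^2\sqrt\delta/\kappa$.

By induction, $s=Wx$ and $J\lambda=0$. Define

$$r=\alpha\nabla\mathbf f(x)+\lambda,\qquad e=2\Pi r,\qquad u=Kx-e,\qquad y=\eta Wx+\alpha\big(\nabla\mathbf f(x^+)-\nabla\mathbf f(x)\big).$$

Then $r^+=r-\frac12Wq+y$, and hence

$$e^+=e-Kq+2\Pi y,\qquad u^+=u-2\Pi y.$$

The Lyapunov function is

$$F=\alpha n\big(f(\bar x)-f^\star\big)+\tfrac14\|e\|_W^2+\tfrac14\|u\|_W^2\ \ge0 .$$

Let $b=\alpha J\big(\nabla\mathbf f(Jx)-\nabla\mathbf f(x)\big)$. Every block of $Jr+b$ equals $\alpha\nabla f(\bar x)$, and $\|b\|\le\ell\|Kx\|$. The three terms of $F$ change by at most, respectively,

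$$-\langle Jr+b,q\rangle+\tfrac\ell2\|q\|^2,\qquad -\langle Kr,q\rangle+\langle e,y\rangle+\tfrac14\|Kq-2\Pi y\|_W^2,\qquad -\langle u,y\rangle+\|y\|_\Pi^2 .$$

Put $\mathsf R=\sqrt\delta\|r\|$, $\mathsf Q=\|q\|$ and $\mathsf S=\sqrt\eta\|x\|_W$. Since $\|Kx\|\le\sqrt\kappa\|x\|_W$ and $\|x^+-x\|=\mathsf Q$, the choice of parameters gives

$$\ell\|Kx\|\le\epsilon\mathsf S,\qquad \eta\|r\|\|Kx\|\le\epsilon\mathsf R\mathsf S,\qquad \ell\|e\|\le2\epsilon^2\mathsf R,\qquad \|y\|_\Pi\le\epsilon\mathsf S+\epsilon^2\mathsf Q .$$

Using $e-u=2e-Kx$ and $\langle 2e,\eta Wx\rangle=4\eta\langle r,Kx\rangle$, we obtain

$$\langle e-u,y\rangle\le-\mathsf S^2+4\epsilon\mathsf R\mathsf S+(4\epsilon^2\mathsf R+\epsilon\mathsf S)\mathsf Q .$$

Also $\frac14\|Kq-2\Pi y\|_W^2\le\frac14\mathsf Q^2+\mathsf Q\|y\|_\Pi+\|y\|_\Pi^2$. Adding these bounds gives

$$\begin{aligned}
F^+-F&\le-\langle r,q\rangle-\mathsf S^2+\big(\tfrac14+\tfrac32\epsilon^2\big)\mathsf Q^2+3\epsilon\mathsf S\mathsf Q+4\epsilon\mathsf R\mathsf S+4\epsilon^2\mathsf R\mathsf Q+2(\epsilon\mathsf S+\epsilon^2\mathsf Q)^2\\
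&\le-\langle r,q\rangle+\tfrac12\mathsf Q^2+\tfrac9{32}\mathsf R^2-\tfrac12\mathsf S^2 .
\end{aligned}$$

The second line applies $2ab\le a^2+b^2$ to each cross term, with $\epsilon=1/8$.

Expanding the square in Assumption IV.2 gives $\mathbb E\big[\langle r,q\rangle-\frac12\mathsf Q^2\big]\ge\frac12\mathsf R^2$, conditionally on the current state. Therefore

$$\mathbb E F^+\le F-\tfrac15\mathsf R^2-\tfrac12\mathsf S^2 .$$

On the other hand,

$$\delta n\alpha^2\mathcal E(x)=\delta\|Jr+b\|^2+\delta\ell^2\|Kx\|^2\le2\mathsf R^2+3\epsilon^2\mathsf S^2\le10\big(\tfrac15\mathsf R^2+\tfrac12\mathsf S^2\big).$$

Initially $u=-e$, so $F^0=\alpha n\Delta+2\|r^0\|_\Pi^2\le\alpha n\Delta+2\kappa\alpha^2n\zeta^2$. Summing over $t$ proves the theorem. ∎

## Appendix B. Proof of Theorem IV.4

Dividing each $f_i$ by $L$, we may assume $L=1$. The choice of $k$ gives $\mathbb E\|Q_k(v)-v\|^2\le\epsilon^2\|v\|^2$. Every update preserves $\sum_i\lambda_i=0$, so $\sum_ir_i=\sum_i\nabla f_i(x_i)$ at all times.

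Condition on the state at the start of an iteration. For that state, put

$$y=y_{a_0},\qquad g=\|\nabla f(y)\|,\qquad S=\|s\|,\qquad R=\|r\|,\qquad U=g+S+\epsilon R .$$

Write $\xi=O(a)$ if $(\mathbb E\|\xi\|^2)^{1/2}$ is at most $a$ times a constant depending only on $G$ and the trees. The constants do not depend on $\epsilon\le1$. Summing the $s_b$ along tree paths shows that $x_i-y=O(S)$.

*Gather.* By induction from the leaves, every vector given to $Q_k$ is $O(R)$. Each $r_i$ with $i\ne o$ ends as a compression error, which is $O(\epsilon R)$. The invariant then gives $r_o/n=\nabla f(y)+O(S+\epsilon R)$.

*Step.* It follows that $y^+-y=-\nabla f(y)+O(S+\epsilon R+\epsilon g)$. Smoothness gives

$$f(y^+)\le f(y)-\tfrac12g^2+\tfrac12\|y^+-y+\nabla f(y)\|^2 .$$

Hence, with $Z=S^2+\epsilon^2R^2$,

$$\mathbb E f(y^+)\le f(y)-\tfrac12g^2+C_1(Z+\epsilon^2g^2).\tag{2}$$

After this phase, the current vectors $r$ and $s$ are $O(U)$.

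*Spread.* Suppose $r$ and $s$ are $O(U)$ just before $b$ is processed. If $i=j$, then $y_b$ moves by $s_b+O(\epsilon U)$.

If $i\ne j$, then $p=s_b/\epsilon+O(U)$. The next input is the old $r_j$ plus $p$, so $q=p+O(U)$. Again $y_b$ moves by $\epsilon q=s_b+O(\epsilon U)$, and the net changes $\pm(q-p)$ of the multipliers are $O(U)$.

In both cases $r$ and $s$ remain $O(U)$, since the gradients are 1-Lipschitz. The new $s_b$ is $O(\epsilon U)$. It does not change again in this iteration, because neither $b$ nor its parent moves again.

At the end of the iteration we thus have $s^+=O(\epsilon U)$ and $r^+=O(U)$. That is,

$$\mathbb E Z^+\le C_2\epsilon^2(g^2+Z).\tag{3}$$

Choose $\epsilon<1$ so that $\big(C_1+(C_1+1)C_2\big)\epsilon^2\le\frac14$. By (2) and (3), the nonnegative quantity $f(y)-f^\star+(C_1+1)Z$ decreases in expectation by at least $\frac14(g^2+Z)$ per iteration.

Initially $Z\le R^2\le n(\zeta^2+2\Delta)$. Finally, $\mathcal E(x)\le C_3(g^2+Z)$. Summing over $t$ proves the theorem. ∎

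## Appendix C. Proof of Theorem IV.6

Number the uses of links in one iteration $c=1,\dots,N$, in order, with speakers $o_c$ and audiences $S_c$. Among the exact algorithms with profile $m$, choose one with the least $N$.

Append $b_i$ to the memory of agent $i$ as a last, constant block. This gives a state $z_i$ with $m_i+1$ blocks. Gradient evaluations are linear in their argument and in $b_i$, so the algorithm has the form

$$\begin{aligned}
z_i^{t+1}&=A_iz_i^t+\sum_cB_{ic}q_c^t,& z_i^0&=\iota_ib_i,\\
v_c^t&=C_cz_{o_c}^t+\sum_{c'<c}D_{cc'}q_{c'}^t,& x_i^t&=H_iz_i^t,
\end{aligned}\tag{4}$$

with $q_c^t=Q(v_c^t)$. The coefficients are real matrices acting blockwise, and $B_{ic}=0$ unless $i\in S_c$.

**Step 1: errors are corrected and messages vanish.** Write $q_c^t=pv_c^t+w_c^t$, and regard the $w_c^t$ as disturbances of a linear time-invariant system. Let $y$ be an output $x_i$ or an input $v_{c'}$. For arbitrary disturbances,

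$$y^t=y_0^t+\sum_c\sum_{s\le t}h_{y,c}(t-s)\,w_c^s .$$

Here $y_0^t$ is the undisturbed response, and the $h_{y,c}$ are scalar impulse responses.

In the actual run, the disturbances are square-integrable martingale differences. By Assumption IV.5, for any fixed vector $a$,

$$\mathbb E\|y^t-a\|^2\ge\|y_0^t-a\|^2+\sigma^2\sum_c\sum_{s\le t}h_{y,c}(t-s)^2\,\mathbb E\|v_c^s\|^2 .\tag{5}$$

The minimality of $N$ has two consequences.

First, no $v_c$ vanishes almost surely for all $t$ and $b$. Otherwise that use could be deleted, because $Q(0)=0$.

Second, let $\mathcal C$ be the smallest set with this property: $c\in\mathcal C$ whenever $h_{y,c}\not\equiv0$ for some $y$ that is an output or equals $v_{c'}$ with $c'\in\mathcal C$. Deleting the uses outside $\mathcal C$ amounts to choosing $w_c=-pv_c$ for them. By induction in time, with the same random seeds, this changes neither the outputs nor the messages in $\mathcal C$. Hence $\mathcal C$ contains every $c$.

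Now apply (5) to an output, with $a=\bar b$. The undisturbed output tends to $\bar b$. Fixing $s$ and $b$ with $\mathbb E\|v_c^s\|^2>0$ shows that $h_{x_i,c}(k)\to0$ for every $c$.

Next, suppose $y$ converges in mean square to a constant and $h_{y,c}(k)\ne0$. Keeping only the lag $k$ in (5) gives $\mathbb E\|v_c^s\|^2\to0$. By induction along the construction of $\mathcal C$, this holds for every $c$. By (5) again, the undisturbed inputs tend to zero.

The coefficients act identically on all $d$ coordinates, so from now on we study the deterministic system (4) with $d=1$ and $q=pv+w$. We have shown:

- **(P1)** For any $b$ and any finitely many nonzero disturbances, all outputs tend to $\bar b$.
- **(P2)** For any $b$ and no disturbances, $v^t\to0$ and $q^t\to0$.

**Step 2: reachable states.** Let $A$ be block diagonal with blocks $A_i$, and let $B_c$ stack the $B_{ic}$. Regard $\iota_i$ as a network state that is zero outside agent $i$. Define

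$$\mathcal R=\operatorname{span}\{A^k\iota_i,\ A^kB_c:\ k\ge0,\ i\in V,\ 1\le c\le N\}.$$

Each listed *generator* is supported within the audience of one link. Every trajectory of (4) stays in $\mathcal R$. For a state $z$, let $b(z)$ be the vector of its last coordinates, and let $\bar b(z)$ be their mean.

Disturbances can give the $q_c^t$ any prescribed values for finitely many iterations. So each generator is reached from some initial state using finitely many disturbances. By (P1) and linearity,

$$\text{the undisturbed run from any }z\in\mathcal R\text{ has all outputs tending to }\bar b(z).\tag{6}$$

**Step 3: silent states.** Let $\mathcal U_i\subseteq\mathbb R^{m_i+1}$ be the subspace of those $z_i$ such that

$$C_cA_i^kz_i=0\quad\text{and}\quad H_i(A_i^{k+1}-A_i^k)z_i=0$$

for all $k\ge0$ and all $c$ with $o_c=i$. Put $\mathcal U=\prod_i\mathcal U_i$. The undisturbed run from a state in $\mathcal U$ sends only zeros and has constant outputs. By (6),

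$$z\in\mathcal R\cap\mathcal U\quad\Longrightarrow\quad H_iz_i=\bar b(z)\ \text{ for all }i.\tag{7}$$

We claim also that

$$\text{every }b\in\mathbb R^n\text{ equals }b(z)\text{ for some }z\in\mathcal R\cap\mathcal U.\tag{8}$$

By the Cayley–Hamilton theorem, $\mathcal U$ is the kernel of a map $\Gamma$ that lists finitely many of its defining functionals. Consider the undisturbed run with data $b$. By (P2), $C_cz_{o_c}^t\to0$, and $z^{t+k}-A^kz^t\to0$ for each fixed $k$. By (P1), successive differences of the outputs tend to zero. Hence $\Gamma z^t\to0$, while $b(z^t)=b$.

The image of $\mathcal R$ under $z\mapsto(\Gamma z,b(z))$ is a finite-dimensional subspace and is therefore closed. So it contains $(0,b)$, which proves (8).

**Step 4: two vectors are used up at every agent.** Since $n\ge2$, the pair $(\bar b,b_i)$ takes every value in $\mathbb R^2$. By (7) and (8), $\dim\mathcal U_i\ge2$.

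Moreover, $\iota_i\notin\mathcal U_i$. Otherwise (7) would apply to the state $\iota_i$, which has $\bar b=1/n$ but has output $0$ at every other agent.

Thus $\mathcal U_i\oplus\mathbb R\iota_i$ has dimension at least three, and $m_i\ge2$. This subspace is the common kernel of at most $m_i-2$ linear functionals of $z_i$. Let $\phi(z)$ list these functionals for all agents.

Choose a functional $\psi_i$ of $z_i$ that equals $H_i$ on $\mathcal U_i$ and vanishes on $\iota_i$. Put $\psi=(\psi_1,\dots,\psi_n)$. If $z\in\mathcal R$ and $\phi(z)=0$, subtracting multiples of the $\iota_i$ gives a state in $\mathcal R\cap\mathcal U$ and leaves $\psi$ unchanged. By (7),

$$z\in\mathcal R,\ \ \phi(z)=0\quad\Longrightarrow\quad\psi(z)\in\mathbb R\mathbf 1.\tag{9}$$

By (7) and (8) with $b=\mathbf 1$, some $z\in\mathcal R$ has $(\psi,\phi)(z)=(\mathbf 1,0)$.

**Step 5: extracting the tree.** Write

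$$(\mathbf 1,0)=\sum_{a=1}^{\nu}(\psi,\phi)(z^a),$$

where each $z^a$ is a multiple of a generator and $\nu$ is as small as possible. The summands are then linearly independent. For each $a$, choose a link whose audience $S_a$ contains the support of $z^a$. These audiences cover $V$, because no coordinate of $\mathbf 1$ is zero.

Let $\Phi$ be the matrix with columns $\phi(z^a)$. If $\Phi\tau=0$, then (9) shows that $\sum_a\tau_a(\psi,\phi)(z^a)$ is a multiple of $(\mathbf 1,0)$. By independence, all $\tau_a$ are equal. So the kernel of $\Phi$ consists exactly of the constant vectors. Consequently, some $\nu-1$ rows of $\Phi$ form a basis of the zero-sum vectors in $\mathbb R^\nu$.

We now use an exchange argument, in the spirit of Lovász's trimming of hypergraphs to forests [16]. A zero-sum row is a linear combination of differences $e_a-e_{a'}$ of unit vectors, with $a$ and $a'$ in its support. One of these differences lies outside the span of the other basis vectors, so it can replace the row.

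Doing this for each row in turn gives $\nu-1$ independent differences. The corresponding pairs $\{a,a'\}$ contain no cycle, so they form a spanning tree on $\{1,\dots,\nu\}$.

If the pair $\{a,a'\}$ came from a row belonging to agent $i$, then $z_i^a\ne0$ and $z_i^{a'}\ne0$. Hence $i\in S_a\cap S_{a'}$, and we make $i$ the referee of that edge. Agent $i$ has at most $m_i-2$ rows, so it referees at most $m_i-2$ edges.

Finally, merge indices that carry the same link, and keep a spanning tree of the resulting connected graph. This is a refereed tree showing that $m$ is admissible. ∎
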